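# Superpolynomially Convergent Scenario Generation for Problems with Complete Recourse via Barrier Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recourse functions have kinks, which hold quadrature-based scenario methods to algebraic rates. We overcome this by giving each scenario a logarithmic barrier parameter and using weights of both signs. For multistage problems with complete recourse, bounded states, and stagewise independent Gaussian noise of full rank in the linking constraints, one problem-independent sequence of trees converges faster than every power of the number $K$ of scenarios. With one integer parameter matched to the problem, the error is at most $\exp(-K^{c})$. In sufficiently large trees the subproblems are convex despite the negative weights. For two-stage problems with complete recourse and an analytic distribution on a cube, we obtain every algebraic rate without the rank condition, even with a random recourse matrix. On a family of newsvendor problems, any rule that omits either the barrier or the negative weights has error at least of order $K^{-2}$. The upper bounds are asymptotic, with problem-dependent constants.

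## 1 Introduction

A scenario method replaces the expectations in a stochastic program by finite sums. Chen and Mehrotra [5] proposed sparse grids for this purpose, so that smoothness of the integrand would yield fast convergence. They observed that a barrier term makes a recourse function smooth, but did not pursue this. They also warned that negative weights may destroy convexity. We show that barriers and negative weights together give convergence of arbitrarily high order for nonsmooth problems.

We consider the problem

$$v^*=\min_{x\in X_0}\ f_0(x)+Q_1(x),\tag{$\mathcal P$}$$

where $Q_{T+1}=0$ and, for $t=1,\dots,T$,

$$\begin{aligned}Q_t(x)&=\mathbb E\,\rho_t\big(h_t(x)+S_t(x)\xi_t\big),\qquad x\in X_{t-1},\\ \rho_t(z)&=\min\{f_t(x)+q_t^Ty+Q_{t+1}(x):\ A_tx+W_ty=z,\ x\in X_t,\ y\ge0\}.\end{aligned}$$

We make three assumptions.

**(A1)** Each $X_t$ is a bounded polyhedron with a strictly feasible point. Each $f_t$ is convex on $X_t$ and real analytic near $X_t$, for example linear. At a stage $t\geq1$ the variable $x$ may be absent.

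**(A2)** Each $D_t=\{u:W_t^Tu\le q_t\}$ is bounded and has a strictly feasible point.

**(A3)** The $\xi_t$ are independent standard normal vectors in $\mathbb R^d$. The maps $h_t$ and $S_t$ are affine, and $S_t(x)$ has full row rank for all $x\in X_{t-1}$.

Assumption (A2) is complete recourse together with a dual Slater condition. Assumption (A3) allows random right-hand sides and technology matrices, and requires noise in all constraints that link two stages. Deterministic constraints within a stage belong in $X_t$.

By backward induction, $\rho_t$ is convex and Lipschitz, and $Q_t$ is convex. Moreover $Q_t(x)=\int\rho_t(z)\pi_x(z)\,dz$, where $\pi_x$ is a Gaussian density. Its mean and covariance are polynomial in $x$, and the covariance is uniformly positive definite on $X_{t-1}$. Hence $Q_t$ is real analytic near $X_{t-1}$, although $\rho_t$ generally has kinks.

Throughout, $c$ and $C$ denote positive constants that may depend on the problem and may change from line to line.

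## 2 Approximation by scenarios

The sparse grid estimates of Chen and Mehrotra [5] and Chen, Mehrotra and Papp [6] require bounded mixed derivatives. Contrary to a remark in [5], linear recourse functions need not have them: the mixed derivative of $(\xi_1+\xi_2)^+$ is a measure on a line. Zhou and Hegland [18] show that fine sparse grids preserve convexity for smooth integrands.

For two-stage linear problems, Heitsch, Leövey and Römisch [10] and Leövey and Römisch [12] obtain Quasi Monte Carlo rates near $K^{-1}$ when the effective dimension is small. For multistage problems, the trees of Pflug and Pichler [14] have size polynomial in $1/\epsilon$, with an exponent that grows with the horizon. Şen, Hu and Kuhn [15] need about $\epsilon^{-2}$ scenarios for nested expectations, using a multilevel estimator that can be nonconvex. All these rates are algebraic.

Higher accuracy is available to methods that compute the polyhedral geometry of the given instance. Examples are Forcier, Gaubert and Leclère [9] for random costs, and Buchheim [4] for two-stage problems of fixed dimension. Our rules use no such information. To our knowledge they are the first problem-independent rules with superpolynomial convergence for nonsmooth linear recourse.

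Barrier recourse functions are used by Zhao [17] and by Borges, Sagastizábal and Solodov [3]. Smoothing alone gives only an algebraic rate, because a barrier parameter $\mu$ causes a bias of about $\mu$ and calls for a mesh that shrinks with $\mu$. We cancel the bias by extrapolation.

The ingredients have precedents. Extrapolation along a deterministic central path goes back to Fiacco and McCormick [8], and Bach [1] extrapolates smoothing parameters. Expansions in powers and logarithms appear in Lyness [13] for singular quadrature and in Barlet [2] for fiber integrals. What we need is an expansion of the *expected* barrier value to all orders, with quantitative remainders that are uniform in the decision. We derive it from the integration theory of Cluckers and Miller [7].

Section 3 gives the algorithm, and Section 4 proves its convergence and convexity. Section 5 treats two-stage problems without the rank condition. Section 6 contains examples and the lower bound.

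## 3 Barrier scenario generation algorithm

### 3.1 Barrier scenarios

A *barrier rule* is a finite list of triples $(w_k,\xi^k,\mu_k)\in\mathbb R\times\mathbb R^d\times[0,\infty)$. Let $b_t$ be the logarithmic barrier of the inequalities defining $X_t$. Set $\hat Q_{T+1}=0$ and

$$\hat Q_t(x)=\sum_k w_k\,\hat\rho_t\big(h_t(x)+S_t(x)\xi^k,\mu_k\big),\tag1$$

$$\hat\rho_t(z,\mu)=\inf_{\substack{x\in X_t,\ y\ge0\\ A_tx+W_ty=z}}\Big\{f_t(x)+q_t^Ty+\hat Q_{t+1}(x)+\mu b_t(x)-\mu\sum_i\log y_i\Big\}.\tag2$$

The barrier terms are omitted when $\mu=0$. The approximate optimal value is $\hat v=\inf_{X_0}(f_0+\hat Q_1)$.

A rule with $K_1$ triples defines a tree with $K=K_1^T$ scenarios. If all $\mu_k$ vanish, this is an ordinary scenario tree. Otherwise (2) is the kind of subproblem that an interior point method solves.

### 3.2 Extrapolation weights

For integers $N,n\ge1$, let

$$\Pi_{N,n}=\operatorname{span}\{\mu^{j/N}\log^i\mu:\ 1\le j\le Nn,\ 0\le i<N\}.$$

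This space is invariant under dilations of $\mu$, and it is contained in $\Pi_{N',n}$ whenever $N$ divides $N'$. Put $M=N^2n$ and $\theta_j=e^{-j/(NM)}$. Given $\bar\mu>0$, define $\mu_l$ and $\lambda_l$, $l=0,\dots,M$, by

$$\mu_l=\bar\mu e^{-l/M},\qquad \Lambda(Y)=\sum_{l=0}^M\lambda_lY^l=\prod_{j=1}^{Nn}\Big(\frac{Y-\theta_j}{1-\theta_j}\Big)^N.\tag3$$

**Lemma 3.1** *We have $\sum_l\lambda_l=1$, $\sum_l\lambda_lP(\mu_l)=0$ for all $P\in\Pi_{N,n}$, and $\|\lambda\|_1\le e^{3N^3n}$.*

**Proof:** The function $\alpha\mapsto\sum_l\lambda_l\mu_l^\alpha=\bar\mu^\alpha\Lambda(e^{-\alpha/M})$ equals $1$ at $\alpha=0$ and has a zero of order $N$ at each $\alpha=j/N$. Differentiating in $\alpha$ gives the second claim. Since $\coth(s/2)\le3/s$ on $(0,1]$,

$$\|\lambda\|_1=\prod_{j=1}^{Nn}\coth^N\!\Big(\frac j{2NM}\Big)\le\Big(\frac{(3NM)^{Nn}}{(Nn)!}\Big)^N\le(3eN^2)^M\le e^{3N^3n}.\qquad\square$$

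### 3.3 The algorithm

Let $\gamma$ be the standard normal density on $\mathbb R^d$.

1. Choose $N$, $n$, $\bar\mu$, a mesh $\delta\le1$ and a radius $L$.
2. Compute $\mu_l$ and $\lambda_l$ from (3).
3. Output $(\lambda_l\delta^d\gamma(\xi),\ \xi,\ \mu_l)$ for $l=0,\dots,M$ and $\xi\in\Gamma:=\delta\mathbb Z^d\cap[-L,L]^d$.

The weights satisfy $\|w\|_1\le C\|\lambda\|_1$. In the variable $\xi$ this is the trapezoidal rule, whose classical error estimate we record.

**Lemma 3.2** *Let $g$ be holomorphic near $\{|\operatorname{Im}\xi|\le\sigma\}$, with $|g(\xi)|\le G(1+|\operatorname{Re}\xi|)$ there. If $\delta\le\min(1,\sigma)$, then*

$$\Big|\mathbb Eg(\xi)-\sum_{\xi\in\Gamma}\delta^d\gamma(\xi)g(\xi)\Big|\le C_dG\big(e^{\sigma^2/2-\sigma/\delta}+e^{-L^2/4}\big).$$

**Proof:** A contour shift bounds the Fourier transform of $g\gamma$ at frequency $\nu$ by $C_dGe^{\sigma^2/2-\sigma|\nu|}$. Poisson summation over $\delta\mathbb Z^d$ gives the first term. The omitted grid points give the second. □

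## 4 Convergence

### 4.1 The barrier recourse function

Fix a stage and drop its index. Let $F=f_t+Q_{t+1}$, and define $\rho(z,\mu)$ by (2) with the exact $Q_{t+1}$ in place of $\hat Q_{t+1}$. Let $z\in\mathbb R^r$, let $W$ have $m$ columns, and put $\beta(u)=-\sum_i\log(q-W^Tu)_i$. Duality in $y$ gives

$$\rho(z,\mu)=\min_x\max_u\big\{F(x)+u^T(z-Ax)+\mu b(x)-\mu\beta(u)\big\}+m\mu(1-\log\mu).\tag4$$

Write $p=(x,u)$ and $B(p)=b(x)+\beta(u)=-\sum_k\ell og_k(p)$ with $\ell og_k=\log\ell_k$, where the $\ell_k$ are the affine slacks. Since $X\times D$ is bounded, $\nabla^2B\succeq cI$. The saddle point is the unique interior solution of

$$\Psi(p):=(\nabla F(x)-A^Tu,\ Ax)+\mu\nabla B(p)=(0,z),\tag5$$

and $\nabla_z\rho=u$. The symmetric part of $\Psi'$ is at least $\mu\nabla^2B$. We also use the identity

$$\nabla B(p)^T(p-p^0)=\sum_k\big(\ell_k(p^0)/\ell_k(p)-1\big).\tag6$$

With $p^0$ a fixed strictly feasible point, it gives $1/\ell_k(p)\le C(1+|\nabla B(p)|)$.

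*Subanalytic* will mean globally subanalytic, that is, definable in the real field with restricted analytic functions. A function is *constructible* if it lies in the algebra generated by subanalytic functions and logarithms of positive subanalytic functions.

**Proposition 4.1** (Cluckers and Miller [7, Theorem 1.3]) *If $g(a,\zeta)$ is constructible and is integrable in $\zeta$ for each $a$, then $\int g(a,\zeta)\,d\zeta$ is constructible in $a$.*

**Lemma 4.1** *Let $a,\mu\in(0,1]$. Let $\mathcal G(\Delta,\zeta)$ be holomorphic and bounded by $C$ for $|\Delta|,|\zeta|<a$, with $\mathcal G(0,0)=0$ and $\|\partial_\Delta\mathcal G(0,0)^{-1}\|\le C/\mu$. Then $\mathcal G=0$ has a holomorphic solution $\Delta(\zeta)$, with $|\Delta|<a$, for $|\zeta|<c\mu^2a^3$. It is real when $\mathcal G$ and $\zeta$ are real.*

**Proof:** By Cauchy's estimates, the first and second derivatives of $\mathcal G$ are $O(a^{-1})$ and $O(a^{-2})$ on the balls of radius $a/2$. So $\Delta\mapsto\Delta-\partial_\Delta\mathcal G(0,0)^{-1}\mathcal G(\Delta,\zeta)$ has Lipschitz constant at most $1/2$ when $|\Delta|,|\zeta|\le c_1\mu a^2$. It moves the origin by at most $C|\zeta|/(\mu a)$. Iterate from the origin. □

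**Lemma 4.2** *For $0<\mu\le1$ the following hold.*

1. *$|\rho(z,\mu)-\rho(z)|\le C\mu(1+|z|+\log(1/\mu))$.*
2. *$\rho$ is constructible on $\mathbb R^r\times(0,1]$.*
3. *$\rho(\cdot,\mu)$ extends holomorphically to $|\operatorname{Im}z|<c\mu^2$, where $|\rho(z,\mu)|\le C(1+|z|)$.*

**Proof:** Both barriers are bounded below. Take a saddle point $(x^*,u^*)$ for $\mu=0$ and a strictly feasible $(x^0,u^0)$. Inserting $(1-\mu)x^*+\mu x^0$ in (4) gives the upper bound in part 1. Inserting $(1-\mu)u^*+\mu u^0$ gives the lower bound.

Since $F$ is analytic near the compact set $X$, equation (5) defines $p$ as a subanalytic function of $(z,\mu)$. Substitution in (4) proves part 2.

For part 3, fix a real $z$ and its saddle point $p$. Put $H=\nabla^2B(p)^{-1/2}$ and $a_k=H\nabla\ell_k/\ell_k(p)$. Then $\|H\|\le C$ and $\sum_ka_ka_k^T=I$, so $|a_k|\le1$. Let

$$\mathcal G(\Delta,\zeta)=H\big[\Psi(p+H\Delta)-\Psi(p)-(0,\zeta)\big].$$

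The barrier contributes $\mu\sum_k\big(a_k-a_k/(1+a_k^T\Delta)\big)$ to $\mathcal G$. Hence $\mathcal G$ is holomorphic and bounded for $|\Delta|,|\zeta|<a$, with $a\le1/2$ and the bound independent of $z$ and $\mu$. The matrix $\partial_\Delta\mathcal G(0,0)$ is real, with symmetric part at least $\mu I$.

By Lemma 4.1, $u=\nabla_z\rho$ extends boundedly to the complex ball of radius $c\mu^2$ about $z$. For real $\zeta$ the solution has positive slacks, so it is the saddle point. The extensions therefore agree on overlaps. Integrating $u$ over the resulting convex tube, and using part 1 at $z=0$, proves part 3. □

### 4.2 Expansion of the bias

The next lemma is proved in Appendix A.

**Lemma 4.3** *Let $I$ be constructible on $[1,\infty)\times(0,1]$, with a finite limit $I(R,0)$ as $\mu\to0$ for each $R$. Then some integer $N\ge2$ has the following property. For all $R\ge N$ and $n\ge1$ there is $P\in\Pi_{N,n}$ with*

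$$|I(R,\mu)-I(R,0)-P(\mu)|\le(R^N\mu)^n,\qquad0<\mu\le R^{-N}.\tag7$$

Let $\mathcal B$ be the real Banach space of bounded holomorphic functions on $\{\zeta\in\mathbb C^r:\max_i|\zeta_i|<2\}$ that are real at real points. For $\phi\in\mathcal B$, put

$$I_\phi(R,\mu)=\int_{[-1,1]^r}\rho(R\zeta,\mu)\,\phi(\zeta)\,d\zeta .$$

**Proposition 4.2** *There are $N_0$ and $C$ such that, for all $\phi\in\mathcal B$, $R\ge N_0$ and $n\ge1$, some $P\in\Pi_{N_0,n}$ satisfies*

$$|I_\phi(R,\mu)-I_\phi(R,0)-P(\mu)|\le C\|\phi\|(R^{N_0}\mu)^n,\qquad0<\mu\le R^{-N_0}.\tag8$$

**Proof:** Let $E_N$ be the set of $\phi$ for which $I_\phi$ has the property in Lemma 4.3 with the integer $N$. By Proposition 4.1 and Lemmas 4.2 and 4.3, the sets $E_N$ cover $\mathcal B$. Each is convex and symmetric.

Each is also closed. Let $\phi_j\to\phi$ with $\phi_j\in E_N$, and fix $R$ and $n$. Then $I_{\phi_j}(R,\cdot)\to I_\phi(R,\cdot)$ uniformly on $[0,1]$. The associated $P_j$ are uniformly bounded on $(0,R^{-N}]$ and lie in a finite-dimensional space. A subsequence therefore converges, and its limit satisfies (7) for $I_\phi$.

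By Baire's theorem some $E_{N_0}$ has an interior point. By convexity and symmetry it contains a ball about the origin. Scaling gives (8). □

Now let $Q(x,\mu)=\int\rho(z,\mu)\pi_x(z)\,dz$. The function $\phi(\zeta)=R^r\pi_x(R\zeta)$ satisfies $\|\phi\|\le e^{CR^2}$ uniformly in $x$. The region outside $[-R,R]^r$ contributes at most $Ce^{-cR^2}$. Thus, for each $x$, $R\ge N_0$ and $n$, there is $P\in\Pi_{N_0,n}$ with

$$|Q(x,\mu)-Q(x)-P(\mu)|\le e^{C_1R^2}(R^{N_0}\mu)^n+Ce^{-cR^2},\qquad0<\mu\le R^{-N_0}.\tag9$$

The constants do not depend on $x$, $R$ or $n$.

### 4.3 The multistage theorem

**Theorem 4.1** *Assume (A1)–(A3). There are integers $N_*$ and $n_*$, depending on the problem, with the following property. Let $n\ge n_*$, let $N$ be a multiple of $N_*$ with $N^4\le\log n$, and run the algorithm with*

$$\bar\mu=n^{-N},\qquad\delta=n^{-2N-2},\qquad L=n.$$

*Then $K\le n^{8dNT}$, and:*

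1. *$\|\hat Q_t-Q_t\|_{C^2(X_{t-1})}\le e^{-n}$ for all $t$, and $|\hat v-v^*|\le e^{-n}$.*
2. *Every subproblem (2) in the tree is strictly convex. So is the minimization of $f_0+\hat Q_1+e^{-n}b_0$, and its solution is $Ce^{-n}$-optimal for $(\mathcal P)$.*

**Proof:** For large $n$, the rule has at most $(N^2n+1)(2n^{2N+3}+1)^d\le n^{8dN}$ triples. Let $N_*$ be the product of the integers $N_0$ of all stages.

Call a quantity *moderate* if it is at most $n^{o(n)}$, and *negligible* if it is at most $n^{-cn}$ for large $n$. Both notions are uniform in $N$, $l$ and $x$. A moderate multiple of a negligible quantity is negligible. The numbers $1/\mu_l$ are moderate, and by Lemma 3.1 so are $\|\lambda\|_1$ and $\|w\|_1$.

*One stage.* In (9) take $R^2=n\log n/(6C_1)$. For large $n$ we have $R\le n^{2/3}$, so $R^{N_0}\mu_l\le n^{-1/3}$. The right side of (9) at $\mu=\mu_l$ is then at most $n^{-n/6}+Ce^{-cR^2}$, which is negligible. The weights $\lambda_l$ sum to one and annihilate $P$, so

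$$\sum_l\lambda_lQ(x,\mu_l)-Q(x)$$

is negligible.

By Lemma 4.2, Lemma 3.2 applies to $\xi\mapsto\rho(h(x)+S(x)\xi,\mu_l)$ with $\sigma=c\mu_l^2$. Here $\sigma/\delta\ge cn^2$ and $L=n$, so its error is negligible too. Hence

$$\varepsilon:=\max_t\sup_{x\in X_{t-1}}\Big|\sum_kw_k\rho_t\big(h_t(x)+S_t(x)\xi^k,\mu_k\big)-Q_t(x)\Big|$$

is negligible.

*All stages.* Let $e_t=\sup|\hat Q_t-Q_t|$. By (2), $|\hat\rho_t(z,\mu)-\rho_t(z,\mu)|\le e_{t+1}$. So $e_t\le\varepsilon+\|w\|_1e_{t+1}$, with $e_{T+1}=0$. Since $T$ is fixed, every $e_t$ is negligible, and so is $|\hat v-v^*|\le e_1$.

*Derivatives and convexity.* We show by backward induction that $\hat Q_t$ is smooth with moderate $C^3$ norm. This is trivial for $t=T+1$. Suppose it holds for $t+1$. The Landau–Kolmogorov inequality on $X_t$,

$$\|g\|_{C^2}\le C\|g\|_{C^0}^{1/3}\|g\|_{C^3}^{2/3},\tag{10}$$

shows that $\|\hat Q_{t+1}-Q_{t+1}\|_{C^2}$ is negligible. Consequently $f_t+\hat Q_{t+1}+\mu b_t$ has Hessian at least $c\mu I$ for each $\mu=\mu_l$, and (2) is strictly convex.

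Its saddle point solves (5) with $\hat Q_{t+1}$ in place of $Q_{t+1}$. Call the modified map $\hat\Psi$. Then $\|(\hat\Psi')^{-1}\|\le C/\mu$, so the saddle point is smooth in $z$.

All arguments in (1) satisfy $|z|\le Cn$. For these, (5) gives $\mu|\nabla B(p)|\le Cn$, and (6) gives $\ell_k(p)\ge c\mu/n$. Hence $\hat\Psi''(p)$ is moderate. Differentiating $\hat\Psi(p)=(0,z)$ twice shows that the first two derivatives of $u=\nabla_z\hat\rho_t$ are moderate. By (1), $\|\hat Q_t\|_{C^3}$ is moderate. This completes the induction, and (10) gives part 1.

Finally, the Hessian of $\hat Q_1-Q_1$ is negligible, so the term $e^{-n}b_0$ makes the first-stage problem strictly convex. Let $\hat x$ be its solution. Stationarity and identity (6) for $b_0$ give

$$\nabla(f_0+\hat Q_1)(\hat x)^T(\hat x-x)\le Ce^{-n}\qquad\text{for all }x\in X_0.$$

By part 1 the same holds with $Q_1$ in place of $\hat Q_1$. Convexity of $f_0+Q_1$ finishes the proof. □

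Uniform convergence implies epi-convergence of the first-stage objectives. Two choices of $N$ turn the theorem into rates.

**Corollary 4.1** *Assume (A1)–(A3).*

1. *With $N=N_*$, we have $|\hat v-v^*|\le\exp(-K^{1/(8dN_*T)})$ for large $n$. Thus a number of scenarios polynomial in $\log(1/\epsilon)$ gives accuracy $\epsilon$.*
2. *Let $N$ be the largest factorial with $N^4\le\log n$. The rule then depends only on $n$ and $d$. For every problem and all sufficiently large $n$,*

$$|\hat v-v^*|\le\exp\Big(-\exp\Big[\Big(\frac{\log K}{8dT}\Big)^{4/5}\Big]\Big),$$

*which is $o(K^{-\alpha})$ for every $\alpha$.*

**Proof:** Part 1 is immediate. In part 2, $N_*$ eventually divides $N$, and $\log K\le8dT(\log n)^{5/4}$. □

For the classical two-stage linear problem the exponent is explicit.

**Theorem 4.2** *Assume (A1)–(A3), $T=1$, and $\rho_1(z)=\min\{q^Ty:Wy=z,\ y\ge0\}$. Fix $0<\eta<1/2$. Let $N$ be the largest factorial with $N^4\le\log n$, and take*

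$$\bar\mu=n^{1/2-\eta},\qquad\delta=n^{-1/2-2\eta},\qquad L=n^{1/2+\eta}.$$

*For large $n$ we have $K\le n^{d+1+4d\eta}$, and both conclusions of Theorem 4.1 hold.*

**Proof:** The count follows from $L/\delta=n^{1+3\eta}$. By (4), for all $s>0$,

$$\rho(sz,s\mu)=s\rho(z,\mu)-ms\mu\log s.\tag{11}$$

With $s=R/N_0$, this expresses $I_\phi(R,\mu)$ as $sI_\phi(N_0,\mu/s)$ plus a multiple of $\mu$. Applying (8) at radius $N_0$ therefore gives a remainder $C\|\phi\|R(C\mu/R)^n$, valid for $\mu\le R/C$.

By (11) and Lemma 4.2, $\rho(\cdot,\mu_l)$ is holomorphic for $|\operatorname{Im}z|<c\mu_l$ and bounded there by $C(n+|z|)$. So at $\mu=\mu_l$, provided $R\ge C\mu_l$, the right side of (9) can be replaced by

$$e^{C_2R^2}(C\mu_l/R)^n+Cne^{-cR^2}.$$

Take $R^2=\eta\,n\log n/(2C_2)$. Then $C\mu_l/R\le n^{-\eta}$ for large $n$, and the bound is negligible.

Lemma 3.2 applies with $\sigma=c\mu_l$. Its error is negligible because $\sigma^2\le Cn$, $\sigma/\delta\ge cn^{1+\eta}$ and $L^2=n^{1+2\eta}$. Cauchy's estimates show that $\|\hat Q_1\|_{C^3}$ is moderate. Conclude as in Theorem 4.1. □

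The barrier parameters in Theorem 4.2 tend to infinity. The nonsmooth problem is recovered entirely from heavily smoothed subproblems.

## 5 Two-stage problems with general data

Assumption (A3) excludes deterministic linking constraints, such as capacity bounds. With such constraints the expected recourse function can itself have kinks. For two stages we handle this by optimizing first and extrapolating afterwards.

Let $\omega$ have a density $\pi$ on $\Omega=[-1,1]^d$, and consider

$$v^*=\min_{x\in X}F_0(x),\qquad F_0(x)=c_0^Tx+\mathbb E\min\{q(\omega)^Ty:\ W(\omega)y=h(\omega)-A(\omega)x,\ y\ge0\}.$$

**(B)** The set $X$ is as in (A1). The functions $\pi,q,W,h,A$ are real analytic near $\Omega$. The pair $(W(\omega),q(\omega))$ satisfies (A2) for every $\omega\in\Omega$.

Let $\rho(x,\omega,\mu)$ be the second-stage value with the added term $-\mu\sum_i\log y_i$. Put

$$F_\mu(x)=c_0^Tx+\mu b(x)+\mathbb E\rho(x,\omega,\mu).$$

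Given integers $\kappa\ge2$ and $n$, the method is as follows.

1. Put $M=2\kappa^4n$, $\zeta_l=l/(4\kappa^3M)$ for $0\le l\le M$, and $\zeta_*=1-\kappa^{-3}$. Define
$$\psi(\zeta)=n+n\Big(\frac{1+\zeta}{1-\zeta}\Big)^{1/3},\qquad\mu_l=e^{-\psi(\zeta_l)},\qquad\lambda_l=\prod_{j\ne l}\frac{\zeta_*-\zeta_j}{\zeta_l-\zeta_j}.$$
2. In each $F_{\mu_l}$, replace the integral of $\rho\pi$ by the product Gauss–Legendre rule with $J=\lceil e^{16n}\rceil$ points per coordinate. Solve the resulting convex problem, with value $\hat v_l$ and solution $\hat x_l$.
3. Output $\hat v=\sum_l\lambda_l\hat v_l$ and the projection $\hat x$ of $\sum_l\lambda_l\hat x_l$ onto $X$.

The total number of scenarios is $K=(M+1)J^d$. The analysis uses the structure $\mathbb R_{\mathrm{an,exp}}$, obtained by adjoining the exponential function to the subanalytic functions. The following lemma is deduced from Kaiser and Speissegger [11] in Appendix A.

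**Lemma 5.1** *Let $V$ be a bounded function on a half-line $(s_0,\infty)$, definable in $\mathbb R_{\mathrm{an,exp}}$. For large $s$ we can write $V=V_0+V_1$, where $V_0$ extends to a bounded holomorphic function on a sector $|\arg(s-a)|<\pi/6$, and $V_1(s)=O(e^{-\alpha s})$ for every $\alpha$.*

**Theorem 5.1** *Assume (B) and fix $\kappa\ge2$. As $n\to\infty$,*

$$|\hat v-v^*|+F_0(\hat x)-v^*=O\big(K^{-\kappa/(17d)}\big).$$

**Proof:** Constants may depend on $\kappa$. By compactness of $\Omega$, the dual polytopes are uniformly bounded and uniformly strictly feasible. The function $F_\mu$ is strongly convex with modulus $c\mu$. Let $v(\mu)$ be its minimum and $x(\mu)$ its minimizer. The argument for part 1 of Lemma 4.2 gives

$$|v(\mu)-v^*|+F_0(x(\mu))-v^*\le C\mu(1+\log(1/\mu)).\tag{12}$$

*Quadrature.* Let $W_i$ be the columns of $W$, and let $\ell_i=q_i-W_i^Tu$. The dual solution satisfies

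$$h-Ax-\mu\sum_iW_i/\ell_i=0.$$

By (6), $\ell_i\ge c\mu$. The left side is therefore holomorphic and bounded when $(u,\omega)$ ranges over a complex ball of radius $c\mu$. Its derivative in $u$ is $-\mu\sum_iW_iW_i^T/\ell_i^2\preceq-c\mu I$.

By Lemma 4.1 and the dual formula for $\rho$, the function $\rho(x,\cdot,\mu)\pi$ is holomorphic and bounded on a complex $c\mu^5$-neighborhood of $\Omega$, uniformly in $x$. The Gauss error estimate [16, Chapter 19], applied in each coordinate, bounds the quadrature error by $C\mu^{-5}e^{-c\mu^5J}$. Since $e^{-3n}\le\mu_l\le e^{-2n}$, strong convexity yields

$$|\hat v_l-v(\mu_l)|+|\hat x_l-x(\mu_l)|\le C\exp(-ce^n).\tag{13}$$

*Extrapolation.* As in Lemma 4.2, $\rho$ is constructible. By Proposition 4.1, $F_\mu(x)$ is constructible in $(x,\mu)$. Hence $v(\mu)$ and $x(\mu)$ are definable in $\mathbb R_{\mathrm{an,exp}}$. Let $V(s)$ be $v(e^{-s})$ or a coordinate of $x(e^{-s})$, and decompose it by Lemma 5.1.

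The map $\psi$ takes the unit disc onto the sector $|\arg(s-n)|<\pi/6$. For large $n$, the function $g=V_0\circ\psi$ is therefore holomorphic on the disc and bounded independently of $n$. The nodes $\zeta_l$ lie in $[0,\theta]$, where $\theta=\kappa^{-3}/4$. Hermite's interpolation formula gives

$$\Big|g(\zeta_*)-\sum_l\lambda_lg(\zeta_l)\Big|\le C\Big(\frac{1-4\theta}{1-\theta}\Big)^{M+1}\le Ce^{-3\theta M}\le Ce^{-\kappa n}.$$

Also,

$$\|\lambda\|_1\le\Big(\frac M\theta\Big)^M\frac{2^M}{M!}\le\Big(\frac{2e}\theta\Big)^M\le e^{Cn}.$$

So the contributions of $V_1$ and of the errors (13) are $O(e^{-\kappa n})$.

It follows that $\hat v$ and $\sum_l\lambda_l\hat x_l$ are within $Ce^{-\kappa n}$ of $v(\mu_*)$ and $x(\mu_*)$, where $\mu_*=e^{-\psi(\zeta_*)}\le e^{-(\kappa+1)n}$. Projection onto $X$ does not increase the distance to $x(\mu_*)$, and $F_0$ is Lipschitz. By (12) the total error is $O(e^{-\kappa n})$. Finally, $K\le e^{17dn}$ for large $n$. □

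Since $\kappa$ is arbitrary, every algebraic rate is attained. Only convex problems with nonnegative scenario weights are solved, and the negative weights enter in the last step.

## 6 Examples

### 6.1 CVaR portfolio model

In the CVaR example of [5], the returns are $\bar r+\Sigma\xi$ with $\Sigma$ invertible. The recourse function is a positive multiple of $z^+$, where $z=-x^T(\bar r+\Sigma\xi)-\alpha$. Restrict $\alpha$ to a bounded interval containing the value-at-risk of every feasible portfolio.

A positive required return excludes $x=0$, so $S(x)=-x^T\Sigma$ has full row rank. Theorem 4.2 applies. With three assets, $(\log(1/\epsilon))^{4+12\eta}$ scenarios suffice asymptotically, for any fixed $\eta\in(0,1/2)$. The rate stated for this example in [5] is $K^{-1}$ up to logarithms.

### 6.2 Newsvendor model

Take $T=d=1$, $X_0=[-1,1]$, $f_0(x)=c_0x$, $z=\xi-x$, and

$$\rho(z)=\min\{ay_1+ay_2:\ ay_1-ay_2=z,\ y\ge0\}=|z|,\qquad a\in\{1,e\}.$$

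The two values of $a$ describe the same problem in different units. Theorem 4.2 bounds $|\hat v-v^*|$ by $e^{-n}$, uniformly in $c_0$ and $a$. Neither ingredient of that rule can be dropped.

**Theorem 6.1** *If a barrier rule with $K$ triples has all $\mu_k=0$ or all $w_k\ge0$, then*

$$\epsilon:=\sup_{c_0\in\mathbb R,\ a\in\{1,e\}}|\hat v-v^*|\ \ge\ \frac{\gamma(1)}{16(K+1)^2}.$$

**Proof:** The optimal values are, up to sign, the convex conjugates of $\hat Q_1$ and $Q_1$ on $[-1,1]$. Hence the convex envelope of $\hat Q_1$ is within $\epsilon$ of $Q_1$.

Some open interval $U\subset[-1,1]$ of length $\ell=2/(K+1)$ contains no $\xi^k$. On it $Q_1''=2\gamma\ge2\gamma(1)$. A second difference shows that a function with second derivative at least $\nu$ on an interval of length $s$ has supremum norm at least $\nu s^2/16$.

If all $\mu_k=0$, the envelope is affine on $U$. Thus $\epsilon\ge\gamma(1)\ell^2/8$.

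If all $w_k\ge0$, then $\hat Q_1$ is convex. Changing $a$ from $1$ to $e$ adds $2\sum_kw_k\mu_k$ to it, so $\sum_kw_k\mu_k\le\epsilon$. From (4), for $z\ne0$,

$$\partial_z^2\rho(z,\mu)=\frac{\mu}{\sqrt{\mu^2+z^2}\,\big(\mu+\sqrt{\mu^2+z^2}\big)}\le\frac\mu{z^2}.$$

So $\hat Q_1''\le16\epsilon/\ell^2$ on the middle half of $U$. Either $\epsilon\ge\gamma(1)\ell^2/16$, or $(Q_1-\hat Q_1)''\ge\gamma(1)$ there. In both cases $\epsilon\ge\gamma(1)\ell^2/64$. □

### 6.3 Discussion

The upper bounds concern high accuracy for a fixed problem. Our proofs give no estimate of $N_*$ or $n_*$, and the number of scenarios grows exponentially with $d$ and $T$. The weights are large, so the subproblems must be solved to high precision. We have made no numerical experiments and claim no advantage at moderate $K$.

The convexity in Theorem 4.1 is that of the nested subproblems, and not of an extensive formulation. The multistage case with dependent noise, unbounded states or deterministic linking constraints remains open.

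## Appendix A: Proofs of the two expansion lemmas

**Proof of Lemma 4.3:** The function $I$ is a polynomial in finitely many subanalytic functions and logarithms of positive ones. We use the subanalytic preparation theorem of Lion, Rolin and Parusiński, as stated in [7, Theorem 2.4]. It partitions the domain into finitely many cylinders. On each cylinder with interval fibers, each of these functions has the form

$$a_0(R)\,|\mu-\theta|^{r_0}\,U\big(a_1(R)|\mu-\theta|^{r_1},\dots,a_k(R)|\mu-\theta|^{r_k}\big).$$

Here the $r_i$ are rational, and $a_i$ and $\theta$ are subanalytic in $R$. The arguments of $U$ are bounded, and $U$ is analytic and nonzero on the closure of their range. Moreover, either $\theta\equiv0$ or $\mu$ is comparable to $\theta(R)$.

One cylinder contains $\{R>R_0,\ 0<\mu<R^{-\nu}\}$ for some $R_0$ and integer $\nu\ge1$. On it $\theta\equiv0$, since $\mu$ can tend to zero. For large $R$, each $a_i$ is a convergent Laurent series in $R^{-1/p}$, where we choose $p$ so that all $pr_i$ are integers. Put

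$$s=R^{-1/p},\qquad\tau=(R^\nu\mu)^{1/p}.$$

Each nonzero argument of $U$ is a Laurent monomial in $s,\tau$ times a nonvanishing analytic function of $s$. Since it is bounded for small $s,\tau>0$, both exponents are nonnegative. So it is analytic at $(0,0)$.

Thus each prepared function is zero, or a Laurent monomial times a function analytic and nonzero at $(0,0)$. It follows that

$$I=(s\tau)^{-k_0}\sum_{i,j\le j_0}U_{ij}(s,\tau)\log^is\,\log^j\tau,\qquad0<s,\tau\le\epsilon,$$

with the $U_{ij}$ holomorphic near $\{|s|,|\tau|\le\epsilon\}$. Expanding in $\tau$ gives

$$I=\sum_{j\le j_0}\sum_{l\ge-k_0}g_{lj}(R)\,\tau^l\log^j\tau,\qquad|g_{lj}(R)|\le CR^C\epsilon^{-l}.$$

The finite limit as $\mu\to0$ forces the terms with $l\le0$ to reduce to the constant $I(R,0)$. The terms with $1\le l\le pn$ form an element of $\Pi_{N,n}$ whenever $p$ divides $N$ and $N>j_0$. For $\tau\le\epsilon/2$ the remaining terms are bounded by

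$$CR^C(\tau/\epsilon)^{pn+1}(1+|\log\tau|)^{j_0}\le CR^C(\epsilon^{-p}R^\nu\mu)^n.$$

Let $N$ be a sufficiently large multiple of $p$. Then $R\ge N$ and $\mu\le R^{-N}$ imply $s\le\epsilon$ and $\tau\le\epsilon/2$, and the last bound is at most $(R^N\mu)^n$. □

**Proof of Lemma 5.1:** We use two results of Kaiser and Speissegger [11].

First, by their description of definable germs in Section 2 (see Lemma 2.3 and Remarks 2.2), a bounded germ at $+\infty$ has the form

$$V=G(e^{-g_1},\dots,e^{-g_k}).$$

Here $G$ is a convergent power series, and the $e^{-g_i}$ are log-exp monomials tending to zero. The $g_i$ are purely infinite, so their exponential height equals their level. In particular, if $g_i=O(s)$, then $g_i$ has exponential height at most zero.

Second, by their Corollary 1.6, a definable $g\to+\infty$ of exponential height at most zero with $g=o(s^2)$ extends holomorphically to a half-plane $\operatorname{Re}s>a$. There it omits $(-\infty,0]$, and $|g(s)|\to\infty$ as $|s|\to\infty$.

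Definable germs are comparable, so each $g_i$ satisfies either $g_i/s\to\infty$ or $g_i=O(s)$. Define $V_0$ by replacing the arguments $e^{-g_i}$ of the first kind by zero. Then $V_1=V-V_0$ is $O(e^{-\alpha s})$ for every $\alpha$.

For $g_i$ of the second kind, $\sqrt{g_i}$ maps $\operatorname{Re}s>a$ into the right half-plane and is positive on the real axis. By the Schwarz–Pick lemma it does not increase hyperbolic distance to that axis. Hence $|\arg g_i(s)|\le2|\arg(s-a)|$.

On the sector $|\arg(s-a)|<\pi/6$ we therefore have $\operatorname{Re}g_i\ge|g_i|/2\to\infty$. After increasing $a$, all arguments of $G$ stay in a small polydisc on this sector. So $V_0$ is holomorphic and bounded there. □
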